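# Not Every Derivative Is Needed: An Exchange Proof of Anti-Collapse for Sparse Support Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Support Grounding represents each bag of instances by a unit proxy and routes instances to proxies by entropic unbalanced transport. Kim, Kang, and Seo proved that non-degenerate collapse of same-class proxies cannot persist under gradient descent on the resulting loss. Their proof differentiates the coupled Sinkhorn equations. We give a shorter, self-contained proof that computes no derivative of the transport plan. Exchanging two same-class proxies changes the loss by a single inner product, and this identity determines the differences between their gradients at collapse. One-step escape then follows from the geometry of the sphere and a triangle inequality. We recover all three parts of the theorem with the original constants, and two of them for a wider range of step sizes.

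## 1 Introduction

In multiple instance learning, labels are attached to bags of instances. Sparse Support Grounding [1] assigns a proxy to each bag and encourages an instance to use all proxies of its class, with a preference for its own. Sharing could cause these proxies to merge. The main theorem of [1], Theorem 5 in Appendix D.3, limits this behavior at non-degenerate collapse states. Iterates very close to such a state gain diversity in one step, cannot converge to it, and can be near such states only finitely often.

The difficulty is that the transport plan is defined implicitly. Moving one proxy changes the whole plan, and with it the weights in the loss. The original proof follows each of these dependencies and shows that their contributions cancel after centering within the class.

We perform the cancellation before differentiating. Let $y'$ be obtained from a configuration $y$ by exchanging two same-class proxies $y_j$ and $y_k$. The loss $f$ satisfies

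$$f(y)-f(y')=-\beta\,\langle x_j(y)-x_k(y),\,y_j-y_k\rangle,$$

where $\beta$ is a constant and $x_j(y)$ is a weighted sum of the instances in bag $j$. The factor $y_j-y_k$ vanishes at collapse, so the derivatives of $x_j$ and $x_k$ are never needed.

**Contributions.**

- We prove this exchange identity and read off the exact class-relative gradient at collapse.
- We prove Theorem 5 of [1] in full. Its three step-size conditions for escape reduce to one weaker condition, and non-convergence holds for every step size.
- We obtain the "main exact theorem" of [1], Theorem 2, from the same computation, including its correction term for general row weights (Appendix A).

## 2 Related Work

**Anti-collapse under self-anchored routing.** The model, the theorem, and the gradient formula at collapse are due to Kim, Kang, and Seo [1]. Theirs is the only earlier proof we know. It uses thirteen auxiliary statements: Lemmas 4–7 and 9–11, Propositions 3–6, Theorem 2, and Corollary 3. We keep their idea of comparing an iterate with a nearby collapse state, and their counting argument for part (iii). Proposition 1 below replaces the nine statements that compute the gradient at collapse. A Lipschitz estimate for the update map replaces their pairwise expansion of the next iterate.

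**Permutation symmetry.** A permutation-invariant loss has equal gradients at coinciding units. This familiar principle explains why collapsed configurations are invariant under training; see Şimşek et al. [2], Chen et al. [3], and Ziyin [4]. The grounding loss is not invariant. We apply the same reasoning after computing exactly how invariance fails.

**Regularity of entropic transport.** The scaling form of unbalanced transport is developed by Chizat et al. [5]. Implicit-function arguments for regularized plans are standard [6, 7], and [1] applies one to the Sinkhorn equations. We apply it to the primal problem, whose Hessian is visibly positive definite.

**Optimization on spheres.** The descent inequality for retractions and its use in counting iterations follow Boumal, Absil, and Cartis [8]. Comparing the Euclidean mean with its projection, as in Lemma 2, is a standard step in consensus on manifolds [9].

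## 3 The Grounding Loss

### 3.1 Problem Setup

We use the proxy-level model of [1, Appendix D.3] with lighter notation. Fixed unit vectors $h_1,\dots,h_N\in\mathbb R^d$ are partitioned into nonempty bags $I_1,\dots,I_M$. Instance $i$ belongs to bag $o(i)$. Bag $j$ has label $c(j)$ and proxy $y_j\in\mathbb S^{d-1}$, and $K_c$ is the number of bags with label $c$. All norms are Euclidean, and $\Pi_p=I-pp^\top$.

For $\gamma\in[0,1]$, the self-anchored target is the row-stochastic matrix

$$T_{ij}=\frac{\gamma\,\mathbf 1\{c(j)=c(o(i))\}+(1-\gamma)\,\mathbf 1\{j=o(i)\}}{1+(K_{c(o(i))}-1)\gamma}.\tag{1}$$

### 3.2 Transport Plan and Objective

Fix $\varepsilon,\rho_{\rm src},\rho_{\rm tgt}>0$ and strictly positive priors $\mu\in\mathbb R^N$ and $\nu\in\mathbb R^M$. Define

$$\mathcal R_s=\mathrm{GKL}(\pi\mathbf 1\|\mu),\qquad \mathcal R_t=\mathrm{GKL}(\pi^\top\mathbf 1\|\nu),\qquad \mathcal R_e=\sum_{i,j}\pi_{ij}(\log\pi_{ij}-1),$$

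where $\mathrm{GKL}(p\|q)=\sum_l[p_l\log(p_l/q_l)-p_l+q_l]$. With costs $C_{ij}=1-\langle h_i,y_j\rangle$, the plan $\pi(y)$ minimizes

$$J(\pi)=\langle C,\pi\rangle+\rho_{\rm src}\mathcal R_s+\rho_{\rm tgt}\mathcal R_t+\varepsilon\mathcal R_e\qquad\text{over }\pi\ge0.$$

Its row masses, column masses, and contribution weights are

$$m_i=\sum_j\pi_{ij},\qquad n_j=\sum_i\pi_{ij},\qquad \hat m_i=\frac{e^{m_i}}{M\sum_{l\in I_{o(i)}}e^{m_l}}.$$

The routing and grounding losses, evaluated at $\pi(y)$, are

$$\mathcal L_{\rm rout}=\sum_i\hat m_i\sum_jT_{ij}\log\frac{T_{ij}\,m_i}{\pi_{ij}},\qquad f=\mathcal L_{\rm rout}+\mathcal R_s+\mathcal R_t+\mathcal R_e,\tag{2}$$

with $0\log0=0$. Write $g_j(y)=\Pi_{y_j}\nabla_{y_j}f(y)$ for the exact Riemannian gradient and $g=(g_j)_{j=1}^M$. Gradient descent with step size $\eta>0$ is

$$y(t+1)=\Phi(y(t)),\qquad \Phi_j(y)=\frac{y_j-\eta g_j(y)}{\|y_j-\eta g_j(y)\|}.\tag{3}$$

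**Lemma 1 (The plan is smooth).** *For every $y\in(\mathbb R^d)^M$, the minimizer $\pi(y)$ exists, is unique, and has positive entries. It is smooth in $y$ and satisfies*

$$\varepsilon\log\frac{\pi_{ij}}{\pi_{ik}}=\langle h_i,y_j-y_k\rangle-\rho_{\rm tgt}\log\frac{n_j}{n_k}.\tag{4}$$

*Proof.* The function $J$ is continuous, strictly convex, and coercive on $\{\pi\ge0\}$, so it has a unique minimizer. Suppose one entry is zero, and move a fraction $s$ of the way toward the all-ones matrix. The entropy term of that entry changes by $\varepsilon s(\log s-1)$. The rest of $J$ is convex and increases by at most $O(s)$. For small $s$ this contradicts minimality.

By convexity, the plan is therefore the unique positive solution of $\nabla J=0$, that is,

$$C_{ij}+\rho_{\rm src}\log\frac{m_i}{\mu_i}+\rho_{\rm tgt}\log\frac{n_j}{\nu_j}+\varepsilon\log\pi_{ij}=0.$$

Since $\nabla^2J\succeq\varepsilon\,\mathrm{diag}(1/\pi_{ij})\succ0$, the implicit function theorem gives smoothness. Subtracting the equations for $(i,j)$ and $(i,k)$ gives (4), which we assert and use only for columns with $\nu_j=\nu_k$. ∎

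Thus $f$ and $g$ are smooth on $(\mathbb R^d)^M$. On the compact set $(\mathbb S^{d-1})^M$, let $f_\star$ be any lower bound for $f$, and let $L_g$ be any Lipschitz constant for $g$ in the ambient norm.

### 3.3 Diversity and Collapse

Fix a class $c$, and write $\mathcal P=\{j:c(j)=c\}$ and $K=K_c$. As in [1], we assume throughout that $K\ge2$ and that $\nu_j$ is constant on $\mathcal P$.

For a family of vectors $z=(z_j)$, define its class mean $\bar z=K^{-1}\sum_{j\in\mathcal P}z_j$ and its spread $S(z)\ge0$ by

$$S(z)^2=\sum_{j\in\mathcal P}\|z_j-\bar z\|^2=\frac1K\sum_{\substack{j<k\\ j,k\in\mathcal P}}\|z_j-z_k\|^2.\tag{5}$$

The spread is the norm of an orthogonal projection of $z$. Hence it satisfies the triangle inequality, and $S(z)\le\|z\|$. The diversity of [1] is $D_c(y)=S(y)^2/(K-1)$.

Set

$$\beta=\frac{1-\gamma}{\varepsilon(1+(K-1)\gamma)},\qquad x_j(y)=\sum_{i\in I_j}\hat m_i(y)\,h_i.$$

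Here $Mx_j$ is the mean of bag $j$ with weights proportional to $e^{m_i}$. A *collapse state* is a configuration with $y_j=p$ for all $j\in\mathcal P$ and some unit vector $p$. The other proxies are arbitrary. Its *non-degeneracy level* $\sigma(y)\ge0$ is given by

$$\sigma(y)^2=\frac{M^2}{K}\sum_{j\in\mathcal P}\|\Pi_p(x_j-\bar x)\|^2.$$

## 4 From Exchange to Separation

### 4.1 Exchanging Two Proxies Determines the Relative Gradient

**Proposition 1 (Exchange identity).** *Let $j,k\in\mathcal P$ be distinct, and let $y'$ be $y$ with $y_j$ and $y_k$ exchanged. Then*

$$f(y)-f(y')=-\beta\,\langle x_j(y)-x_k(y),\,y_j-y_k\rangle.\tag{6}$$

*Consequently, at a collapse state with common direction $p$,*

$$g_j-g_k=-\beta\,\Pi_p(x_j-x_k),\qquad S(g)=\frac{\beta\sqrt K}{M}\,\sigma.\tag{7}$$

*Proof.* Since $\nu_j=\nu_k$, exchanging columns $j$ and $k$ of a plan preserves $\mathcal R_s$, $\mathcal R_t$, and $\mathcal R_e$. By uniqueness, $\pi(y')$ is $\pi=\pi(y)$ with these columns exchanged. The row masses and weights are unchanged, so (2) gives

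$$f(y)-f(y')=-\sum_i\hat m_i\,(T_{ij}-T_{ik})\log\frac{\pi_{ij}}{\pi_{ik}}.$$

By (1), the difference $T_{ij}-T_{ik}$ is $\varepsilon\beta$ on $I_j$, is $-\varepsilon\beta$ on $I_k$, and is zero elsewhere. Substituting (4) and writing $W_j=\sum_{i\in I_j}\hat m_i$, we get

$$f(y)-f(y')=-\beta\,\langle x_j-x_k,\,y_j-y_k\rangle+\beta\rho_{\rm tgt}(W_j-W_k)\log\frac{n_j}{n_k}.\tag{8}$$

Every bag has total weight $W_j=1/M$, which proves (6).

Now start at a collapse state and move only $y_j$ along the sphere, with initial velocity $v\perp p$. In $y'$, only coordinate $k$ moves, with the same velocity. At time $s$, the left side of (6) is $s\langle g_j-g_k,v\rangle+o(s)$. By continuity of $x_j$ and $x_k$, the right side is $-s\beta\langle x_j-x_k,v\rangle+o(s)$. Here $g$ and $x$ are evaluated at the collapse state.

Since $v\perp p$ is arbitrary and $g_j-g_k\perp p$, the first identity in (7) follows. Averaging over $k\in\mathcal P$ gives $g_j-\bar g=-\beta\Pi_p(x_j-\bar x)$, and hence the second. ∎

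### 4.2 Sphere Geometry Controls One Step

The next two lemmas do not involve transport. They use only that $g$ is an $L_g$-Lipschitz tangent field.

**Lemma 2 (Nearby collapse state).** *If $D_c(y)\le1$, then $\bar y\ne0$. Let $y^*=y^*(y)$ be obtained by replacing each $y_j$, $j\in\mathcal P$, by $\bar y/\|\bar y\|$. Then $\|y-y^*\|\le\sqrt2\,S(y)$.*

*Proof.* We have $K(1-\|\bar y\|^2)=S(y)^2\le K-1$, so $0<\|\bar y\|\le1$. Therefore

$$\|y-y^*\|^2=2K(1-\|\bar y\|)\le2K(1-\|\bar y\|^2)=2S(y)^2.\qquad∎$$

**Lemma 3 (The update map).** *On $(\mathbb S^{d-1})^M$:*

*(a) $\|g_j(y)\|\le L_g$ for all $j$ and $y$;*

*(b) $\Phi$ is $(1+\eta L_g)$-Lipschitz;*

*(c) at a collapse state, $S(\Phi(y))\ge\eta\,S(g(y))/(1+\eta^2L_g^2)$.*

*Proof.* (a) Suppose $g_j(y)\ne0$. Obtain $\tilde y$ by rotating $y_j$ through a small angle $s>0$ toward $g_j(y)$. Since $g_j(\tilde y)\perp\tilde y_j$,

$$\|g_j(y)\|\sin s=\langle g_j(y)-g_j(\tilde y),\,\tilde y_j\rangle\le L_g\,s.$$

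Divide by $s$ and let $s\to0$.

(b) The vectors $z_j=y_j-\eta g_j(y)$ have norm at least one. On such vectors, normalization is the metric projection onto the closed unit ball, which is $1$-Lipschitz.

(c) Let $p$ be the common direction, and take $j,k\in\mathcal P$. Both $z_j$ and $z_k$ lie in the hyperplane $\langle\,\cdot\,,p\rangle=1$. If they differ, the triangle with vertices $0,z_j,z_k$ thus has height at least one over the side $z_jz_k$. Let $\theta$ be its angle at $0$. Computing its area in two ways gives

$$\eta\|g_j-g_k\|=\|z_j-z_k\|\le\|z_j\|\|z_k\|\sin\theta\le(1+\eta^2L_g^2)\,\|\Phi_j-\Phi_k\|.$$

The last step uses (a) and $\sin\theta\le2\sin(\theta/2)=\|\Phi_j-\Phi_k\|$. The resulting inequality is trivial if $z_j=z_k$. Square it and sum over pairs using (5). ∎

### 4.3 Non-Degenerate Collapse Does Not Persist

**Setup.** The following are Assumptions 5 and 6 of [1].

**Assumption 1 (Non-degeneracy).** *For a fixed $\sigma_z>0$, the set $\mathcal A_c$ of collapse states with $\sigma\ge\sigma_z$ is nonempty.*

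**Assumption 2 (Descent inequality).** *For some $0<L_R<\infty$, every configuration $y$ and tangent vector $v$ satisfy*

$$f(R_y(v))\le f(y)+\langle g(y),v\rangle+\tfrac{L_R}{2}\|v\|^2,\qquad R_y(v)_j=\frac{y_j+v_j}{\|y_j+v_j\|}.$$

We also keep the constants of [1]:

$$b_c=\frac{K\beta^2\sigma_z^2}{M^2},\qquad a_c=\frac{3b_c}{32(K-1)},\qquad r_c=\frac{b_c}{32(K-1)},$$

$$\vartheta_c=\min\Big\{1,\frac{b_c}{16(K-1)L_g^2}\Big\},\qquad T_c=\frac{8\,(f(y(0))-f_\star)}{\eta\,b_c}.$$

**Main theorem.**

**Theorem 1 (Non-persistence of same-class collapse).** *Let $\gamma<1$ and $K\ge2$, let $\nu$ be constant on $\mathcal P$, and suppose Assumption 1 holds. Write $D_c(t)=D_c(y(t))$ for the iterates (3).*

*(i) **Escape.** Let $0<\eta\le1/(2L_g)$. Then $r_c\eta^2\le1/64$. If $D_c(t)\le r_c\eta^2$ and $y^*(y(t))\in\mathcal A_c$, then*

$$D_c(t+1)-D_c(t)\ge a_c\eta^2.$$

*In particular, $y(t)\in\mathcal A_c$ implies $D_c(t+1)\ge a_c\eta^2>0$.*

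*(ii) **Non-convergence.** For every $\eta>0$, no trajectory converges to a collapse state $\hat y$ with $\sigma(\hat y)>0$.*

*(iii) **Finitely many visits.** If Assumption 2 also holds and $0<\eta\le1/L_R$, then*

$$\#\{t\ge0:\ D_c(t)\le\vartheta_c\text{ and }y^*(y(t))\in\mathcal A_c\}\le T_c.$$

*Proof.* Since $\gamma<1$, we have $\beta>0$. By (7),

$$\|g(y^*)\|\ge S(g(y^*))\ge\sqrt{b_c}>0\qquad\text{for all }y^*\in\mathcal A_c.\tag{9}$$

Lemma 3(a) then gives $b_c\le KL_g^2$. Hence $L_g>0$, and in (i) we have $r_c\eta^2\le K/(128(K-1))\le1/64$. In particular, $y^*(y(t))$ is defined wherever it is used.

*Step 1: Escape.* Put $y=y(t)$, $y^*=y^*(y)$, and $\ell=\eta\sqrt{b_c}$. The hypothesis says $S(y)^2\le\ell^2/32$, so $\|y-y^*\|\le\ell/4$ by Lemma 2. Using Lemma 3 with $\eta L_g\le1/2$, and (9),

$$S(\Phi(y))\ \ge\ S(\Phi(y^*))-\|\Phi(y)-\Phi(y^*)\|\ \ge\ \frac45\,\ell-\frac32\cdot\frac\ell4\ =\ \frac{17}{40}\,\ell\ >\ \frac{\ell}{\sqrt8}.$$

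Thus $S(\Phi(y))^2-S(y)^2\ge3\ell^2/32$. Divide by $K-1$.

*Step 2: Non-convergence.* A limit $\hat y$ of the iterates is a fixed point of the continuous map $\Phi$. Each $g_j(\hat y)$ is then both parallel and orthogonal to $\hat y_j$, so $g(\hat y)=0$. If $\hat y$ is a collapse state, (7) forces $\sigma(\hat y)=0$.

*Step 3: Counting visits.* At a counted iterate $y$, we have $S(y)\le\sqrt{b_c}/(4L_g)$. By Lemma 2 and (9),

$$\|g(y)\|\ge\|g(y^*)\|-\sqrt2\,L_gS(y)\ge\sqrt{b_c}/2.$$

Assumption 2 with $v=-\eta g(y(t))$ shows that every step lowers $f$ by at least $\frac\eta2\|g(y(t))\|^2$. A counted step therefore lowers it by at least $\eta b_c/8$. The total decrease is at most $f(y(0))-f_\star$, so there are at most $T_c$ counted steps. ∎

**Remark 1 (Relation to the original statement).** Theorem 5 of [1] asserts (i) and (ii) for $0<\eta\le\eta_0$, where

$$\eta_0^2=\min\Big\{\frac1{G^2},\ \frac1{4(K-1)L_g^2},\ \frac{b_c}{(K-1)G^4}\Big\},\qquad G=\max_{y,j}\|g_j(y)\|.$$

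It states (ii) for $\sigma(\hat y)>\sigma_z$, and its part (iii) is the same as ours. Since $\eta_0\le1/(2L_g)$, Theorem 1 contains the original statement.

## 5 Conclusion

The transport problem treats same-class proxies symmetrically, and only the own-bag preference in the target distinguishes them. Equal total bag weights reduce the effect of an exchange to one inner product. This gives the separating gradient at collapse, and the rest of the theorem follows from sphere geometry and the descent inequality.

## 6 Limitations

Theorem 1 has the same scope as the original theorem: fixed instance embeddings, exact transport plans, and gradient steps taken directly on the proxies. It gives no guarantee at degenerate collapse states and no time-uniform lower bound on diversity. We do not revisit the separate curvature, parameter-level, or mini-batch results of [1].

## A The Exact Field for General Row Weights

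This appendix is not needed for Theorem 1. It recovers Theorem 2 and Corollary 3 of [1] when the total bag weights may differ.

**Setup.** Let $\gamma\in[0,1]$, and let the weights $\hat m_i$ be arbitrary smooth functions of $(m_1,\dots,m_N)$, possibly constant. Define $x_j$ and $W_j$ as before. Let $g$ be the Riemannian gradient of either $\mathcal L_{\rm rout}$ or $f$.

In [1], a symmetric collapse state is also required to have equal target scalings

$$v_j=\Big(\nu_j\Big/\sum_iu_ie^{-C_{ij}/\varepsilon}\Big)^{\varphi_{\rm tgt}},\qquad j\in\mathcal P,\qquad \varphi_{\rm tgt}=\frac{\rho_{\rm tgt}}{\rho_{\rm tgt}+\varepsilon},$$

where $u_i$ are the source scalings. At collapse the denominators agree, so this is equivalent to our assumption that $\nu$ is constant on $\mathcal P$.

**Theorem 2 (Exact class-relative field).** *At a collapse state with common direction $p$, the vector $\xi=\sum_i\pi_{ik}h_i/n_k$ does not depend on $k\in\mathcal P$, and*

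$$g_j-\bar g=-\beta\,\Pi_p\big[x_j-\bar x-\varphi_{\rm tgt}(W_j-\bar W)\,\xi\big]\qquad(j\in\mathcal P).$$

*Proof.* Exchanging two proxies in $\mathcal P$ fixes a collapse state, so the corresponding columns of $\pi$ agree. This proves the claim about $\xi$.

The derivation of (8) applies to both losses and to the present weights, because an exchange preserves the row masses. At any configuration, exponentiate (4) and average over $i$ with weights $\pi_{ik}/n_k$. This gives

$$\Big(\frac{n_j}{n_k}\Big)^{1+\rho_{\rm tgt}/\varepsilon}=\sum_i\frac{\pi_{ik}}{n_k}\,e^{\langle h_i,\,y_j-y_k\rangle/\varepsilon}.$$

Along the curve used in Proposition 1, the right side is $1+s\langle\xi,v\rangle/\varepsilon+o(s)$, since the weights are continuous and sum to one. Hence

$$\rho_{\rm tgt}\log(n_j/n_k)=s\,\varphi_{\rm tgt}\langle\xi,v\rangle+o(s).$$

Dividing (8) by $s$ and letting $s\to0$ yields

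$$g_j-g_k=-\beta\,\Pi_p\big[x_j-x_k-\varphi_{\rm tgt}(W_j-W_k)\,\xi\big].$$

Average over $k\in\mathcal P$. ∎
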